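# A Duality-Free Convergence Proof for Semi-Infinitely Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the convergence theorem of Wang et al. [2026] for Semi-Infinitely Primal-Dual Policy Optimization (SI-PDPO), a method for Markov decision processes with a continuum of constraints. The algorithm, the assumptions and all constants are unchanged. The original proof constructs an optimal measure-valued multiplier by separation in a Banach space, and then bounds the regret of mirror descent against smoothed measures. We replace these two parts by two observations. First, the total mass of the dual iterate is controlled by the same linear recursion as its log-density. Second, mixing with the Slater policy bounds the reward that can be gained by violating the constraints. The resulting proof needs only telescoping sums, Taylor's formula and Jensen's inequality.

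## 1 Introduction

Safety and resource requirements in reinforcement learning (RL) are commonly modeled by a constrained Markov decision process (CMDP) [Altman, 1999]. Some requirements, such as a pollution limit at every point of a region, form a continuum. They lead to the semi-infinitely constrained Markov decision process (SICMDP) of Zhang et al. [2024].

Wang et al. [2026] introduced SI-PDPO for this model. The method updates the policy by natural policy gradient (NPG), and it updates a measure on the constraints by regularized mirror descent. Their main result, Theorem 3 of that paper, bounds the reward gap and the largest constraint violation after $T$ iterations. Beyond the usual NPG estimate, its proof has two substantial parts. **1)** A duality part obtains an optimal multiplier by separating convex sets in $\mathbb R\times\mathcal C(Y)$, represents it as a measure, and bounds its mass. **2)** A regret part develops mirror descent on finite measures, including a three-point inequality, a Pinsker inequality and a smoothing kernel for singular comparators.

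In this paper, we show that the theorem follows from tracking one number, the total mass of the dual iterate. A linear recursion bounds this mass from above. Nonnegativity of the mass then gives the reward bound, and Jensen's inequality on one ball gives the violation bound. The proof involves no optimal multiplier.

**Contributions.**

1) We prove Theorem 3 of Wang et al. [2026] with its exact constants, using no result of that paper and no duality, separation or minimax theorem.

2) We reduce the analysis of the dual update to one scalar recursion. We reduce the role of Slater's condition to a mixing argument, which rests on the same identity as the NPG estimate.

3) As a supplement that the convergence proof does not use, we deduce strong duality from the mixing argument.

### 1.1 Related Works

**Policy Optimization in Constrained Markov Decision Processes** The performance difference identity is due to Kakade and Langford [2002]. Our primal estimate is the NPG argument of Agarwal et al. [2021], as applied to constrained problems by Ding et al. [2020, 2022] and Wang et al. [2026]. Adding a primal and a dual estimate is also standard; Jain et al. [2022] give a general formulation. Like Ding et al. [2022] and the recent last-iterate analysis of Lu et al. [2026], they use strong duality and a bound on the optimal multiplier.

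Mixing with a Slater point is a classical device in convex programming [Robinson, 1975], and Liu et al. [2021] use such mixtures for CMDPs. It is also classical that a mixture has the same values as some stationary policy [Altman, 1999; Laroche et al., 2022]. We read this fact off the performance difference identity.

**Semi-infinite programming** The dual update and its closed form come from Wei et al. [2020], who treat convex programs. Their analysis uses a Pinsker inequality for finite measures and a saddle point supplied by the minimax theorem of Fan [1953]. Yao et al. [2023] avoid measures, but they assume that the constraints are concave in the index and that multipliers exist. To our knowledge, the proof of Wang et al. [2026] is the only earlier proof of the theorem considered here.

**Exponential weights** Bounding the total weight from above and below is the classical way to analyze multiplicative updates [Littlestone and Warmuth, 1994; Freund and Schapire, 1997]. We adapt it to an update that is unnormalized, regularized and capped. Our scalar inequality (10) is a linearized form of the one behind the proof of Pinsker's inequality by Kemperman [1969], which also appears as Equation (19) of Wang et al. [2026].

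## 2 Preliminaries

### 2.1 Markov Decision Process

Consider a Markov decision process with state space $\mathcal S$, action space $\mathcal A$, discount factor $\gamma\in(0,1)$ and initial distribution $\mu$. A *policy* is a stationary randomized rule $\pi(a\mid s)$. A *mixture* draws one of finitely many policies at time zero and uses it for the whole episode. In particular, every policy is a mixture.

For a mixture $\sigma$ and a bounded signal $f:\mathcal S\times\mathcal A\to\mathbb R$, the value and the normalized occupancy are

$$V_f^\sigma=\mathbb E^\sigma_\mu\sum_{k\ge0}\gamma^kf(s_k,a_k),\qquad \nu^\sigma(s,a)=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb P^\sigma_\mu(s_k=s,\,a_k=a).$$

Both are linear in the mixing weights. For a policy $\pi$, let $V_f^\pi(s)$ be the value from state $s$. The advantage

$$A_f^\pi(s,a)=f(s,a)+\gamma\,\mathbb E[V_f^\pi(s')\mid s,a]-V_f^\pi(s)$$

satisfies $\sum_a\pi(a\mid s)A_f^\pi(s,a)=0$ by the Bellman equation.

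### 2.2 Semi-Infinitely Constrained Markov Decision Process

An SICMDP has a reward $r$, together with costs $c_y$ and thresholds $u_y$ indexed by a compact set $Y\subset\mathbb R^m$. Put $g^\sigma(y)=V^\sigma_{c_y}-u_y$. The problem is to solve, over policies $\pi$,

$$\max_\pi\ V_r^\pi\quad\text{s.t.}\quad g^\pi(y)\le0\ \text{ for all }y\in Y.\tag{1}$$

The *violation* of a mixture is $v(\sigma)=\sup_{y\in Y}[g^\sigma(y)]_+$.

### 2.3 Measures on the Index Set

We write $\langle\Lambda,f\rangle=\int_Yf\,d\Lambda$. Fix a probability measure $\phi_u$ with full support on $Y$. For $h>0$, define

$$U_h(y)=\{y'\in Y:\|y'-y\|<h\},\qquad q_Y(h)=\inf_{y\in Y}\phi_u(U_h(y)).$$

Finitely many sets $U_{h/2}(y_j)$ cover $Y$, and each $U_h(y)$ contains one of them. Hence $0<q_Y(h)\le1$.

## 3 Semi-Infinitely Primal-Dual Policy Optimization

### 3.1 The First-order Method

We recall the exact iteration of Wang et al. [2026]. Its parameters are step sizes $\eta,\alpha>0$, a regularization weight $\kappa\in(0,1]$ and masses $0<\rho_0\le\bar\rho$. It maintains a parametrized policy $\pi_t=\pi_{\theta_t}$ and a measure $\Lambda_t=\lambda_t\phi_u$, starting from $\lambda_0\equiv\rho_0$. Write $g_t=g^{\pi_t}$ and $\psi_t=\nabla_\theta\log\pi_{\theta_t}$.

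**Primal Update** For $f=r$ or $f=c_y$, let $w_{f,t}$ minimize $\mathbb E_{\nu^{\pi_t}}[(A_f^{\pi_t}-w^\top\psi_t)^2]$. The NPG step is

$$\theta_{t+1}=\theta_t+\eta w_t,\qquad w_t=w_{r,t}-\int_Yw_{c_y,t}\,\Lambda_t(dy).\tag{2}$$

**Dual Update** The density is reweighted, and then scaled down if its mass exceeds $\bar\rho$:

$$\tilde\lambda_{t+1}=\big(\lambda_t\,\rho_0^{\alpha\kappa}e^{\alpha g_t}\big)^{1/(1+\alpha\kappa)},\qquad \lambda_{t+1}=\min\Big\{1,\frac{\bar\rho}{\int_Y\tilde\lambda_{t+1}\,d\phi_u}\Big\}\,\tilde\lambda_{t+1}.\tag{3}$$

Put $x_t=\log(\lambda_t/\rho_0)$ and write the scaling factor as $e^{-\alpha\zeta_t/(1+\alpha\kappa)}$. Taking logarithms gives

$$(1+\alpha\kappa)x_{t+1}-x_t=\alpha(g_t-\zeta_t),\qquad \zeta_t\ge0,\qquad \zeta_t\,\Lambda_{t+1}(Y)=\zeta_t\,\bar\rho.\tag{4}$$

The last identity holds because $\zeta_t>0$ only when the mass has been scaled to $\bar\rho$. Under Assumption 1 below, every $x_t$ is continuous and bounded.

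**Remark 1** (The proximal form). *Wang et al. [2026] also define the dual step as the minimizer, over nonnegative measures of mass at most $\bar\rho$, of*

$$J(\Lambda)=\alpha\langle\Lambda_t-\Lambda,g_t\rangle+\alpha\kappa B(\Lambda,\Lambda_0)+B(\Lambda,\Lambda_t),$$

*where $B(\Lambda,\Gamma)=\int\log\frac{d\Lambda}{d\Gamma}\,d\Lambda-\Lambda(Y)+\Gamma(Y)$ if $\Lambda\ll\Gamma$, and $B=\infty$ otherwise. The two definitions agree. Whenever $J(\Lambda)$ is finite, substituting for $\alpha g_t$ from (4) gives*

$$J(\Lambda)-J(\Lambda_{t+1})=(1+\alpha\kappa)B(\Lambda,\Lambda_{t+1})+\alpha\zeta_t\big(\bar\rho-\Lambda(Y)\big),$$

*which is positive unless $\Lambda=\Lambda_{t+1}$. We make no further use of $J$ or of this divergence.*

### 3.2 Convergence Analysis

The hypotheses are Assumptions 2–4 of Wang et al. [2026].

**Assumption 1** (Model). *The sets $\mathcal S$ and $\mathcal A$ are finite, the costs and thresholds are bounded, and $|r|\le R_{\max}$. For every policy $\pi$, the function $g^\pi$ is $L_g$-Lipschitz and $|g^\pi|\le G$. Problem (1) has an optimal policy $\pi^*$. Some policy $\pi_{\rm sl}$ satisfies $g^{\pi_{\rm sl}}\le-\xi$ on $Y$, where $\xi>0$.*

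**Assumption 2** (Policies). *The parametrized policies are positive. On each segment $[\theta_t,\theta_{t+1}]$, the scores $\nabla_\theta\log\pi_\theta(a\mid s)$ are bounded and $\beta$-Lipschitz. For some $\mu_F>0$ and all $t$, $\mathbb E_{\nu^{\pi_t}}[\psi_t\psi_t^\top]\succeq\mu_FI$.*

**Assumption 3** (Approximation). *Let $\nu^*=\nu^{\pi^*}$. For all $t$ and all $f\in\{r\}\cup\{c_y:y\in Y\}$,*

$$\|w_{f,t}\|_2\le W_0,\qquad \mathbb E_{\nu^*}\big[(A_f^{\pi_t}-w_{f,t}^\top\psi_t)^2\big]\le\varepsilon_{\rm bias}.$$

Let $\bar\pi_T$ be the uniform mixture of $\pi_0,\dots,\pi_{T-1}$. Let $\Psi_t=\mathbb E_{s}\,D_{\rm KL}(\pi^*(\cdot\mid s)\,\|\,\pi_t(\cdot\mid s))$, with $s$ drawn from the state marginal of $\nu^*$.

**Theorem 1** (Wang et al. [2026], Theorem 3). *Let Assumptions 1–3 hold. Run (2)–(3) with $\eta=\alpha=T^{-1/2}$ and $\bar\rho>\rho_*:=2R_{\max}/((1-\gamma)\xi)$. Set*

$$W=(1+\bar\rho)W_0,\quad C_\theta=\frac{\Psi_0+\beta W^2/2}{1-\gamma},\quad \delta=\frac{(1+\bar\rho)\sqrt{\varepsilon_{\rm bias}}}{1-\gamma},\quad B_h=\bar\rho\log\frac{\bar\rho}{\rho_0q_Y(h)}-\bar\rho+\rho_0.$$

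*Then, for every $h>0$,*

$$V_r^{\pi^*}-V_r^{\bar\pi_T}\le\frac{C_\theta+\rho_0+\bar\rho G^2/2}{\sqrt T}+\delta+\kappa\rho_0,\tag{5}$$

$$v(\bar\pi_T)\le\left[\frac{G}{\bar\rho-\rho_*}\left\{\frac{C_\theta+B_h+\bar\rho G^2/2}{\sqrt T}+\delta+\kappa B_h+\bar\rho L_gh\right\}\right]^{1/2}.\tag{6}$$

Appendix A.1 contains the full proof, which rests on two inequalities. The first says that the excess mass $n_t=\Lambda_t(Y)-\rho_0$ obeys a recursion with the same coefficients as (4):

$$(1+\alpha\kappa)n_{t+1}-n_t\le\alpha\big(\langle\Lambda_t,g_t\rangle-\bar\rho\zeta_t\big)+\tfrac12\alpha^2\bar\rho G^2.\tag{7}$$

The two recursions therefore telescope with the same weights, and the unknown scalings $\zeta_t$ cancel when we compare the sums. The second inequality is an exact penalty bound, valid for every mixture $\sigma$:

$$V_r^\sigma-V_r^{\pi^*}\le\rho_*\,v(\sigma).\tag{8}$$

**Remark 2** (Comparison with the original proof). *The table shows what takes the place of each original ingredient.*

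| In Wang et al. [2026] | Here |
|---|---|
| Convexity of the attainable set, Banach-space separation, Riesz representation and the multiplier bound (their Theorem 1 and Lemmas A.1, A.4) | One mixture with the Slater policy |
| Pinsker and three-point inequalities for measures, and regret against a general comparator (their Lemmas A.6, A.7) | The recursion (7), from one scalar Taylor estimate |
| A smoothing kernel and its entropy bound (their Lemma A.2) | Jensen's inequality on one ball |
| The policy gradient identity and normal equations (parts of their Lemmas A.3, A.5) | Not needed |

*The NPG estimate is common to both proofs. Our proof also bounds $(\bar\rho-\rho_*)\,v(\bar\pi_T)$ by the expression in braces in (6), with no square root. This sharper bound is not new: it is the intermediate Equation (29) of the original proof.*

### 3.3 Strong Duality

Although convergence does not require a multiplier, (8) yields one quickly. This recovers the strong duality statement of Wang et al. [2026, Theorem 1].

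**Proposition 1.** *Let $\mathcal S$ and $\mathcal A$ be finite or countable, let $r$ and each $c_y$ be bounded, and let every $g^\pi$ be continuous. Suppose that (1) has an optimal policy $\pi^*$ and that some policy satisfies every constraint strictly. Then some finite nonnegative measure $\Lambda^*$ satisfies*

$$\sup_\pi\big\{V_r^\pi-\langle\Lambda^*,g^\pi\rangle\big\}=V_r^{\pi^*},\qquad\langle\Lambda^*,g^{\pi^*}\rangle=0.$$

We prove this in Appendix A.2.

## 4 Conclusion

The convergence guarantee for SI-PDPO follows from the standard NPG estimate, a recursion for the dual mass, and a mixture with the Slater policy. The continuum of constraints enters through a single average over a ball. Strong duality holds, but the guarantee does not depend on it.

**Limitations** We simplify the proof and do not improve its rates. Like the original theorem, our analysis concerns exact updates and the averaged policy, so it does not cover the Monte Carlo implementation or the last iterate. We do not revisit the separate bound on the regularized saddle value in Wang et al. [2026, Theorem 2], which is not needed here.

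## A Omitted Proofs

### A.1 Proof of Theorem 1

**Lemma A.1** (Performance difference). *For a mixture $\sigma$, a policy $\pi$ and a bounded signal $f$,*

$$(1-\gamma)(V_f^\sigma-V_f^\pi)=\mathbb E_{\nu^\sigma}[A_f^\pi].\tag{9}$$

*Proof.* Under $\sigma$, the variables $A_f^\pi(s_k,a_k)$ and $f(s_k,a_k)+\gamma V_f^\pi(s_{k+1})-V_f^\pi(s_k)$ have the same mean. Multiply by $(1-\gamma)\gamma^k$ and sum over $k$. The value terms telescope. □

**Lemma A.2** (Exact penalty). *Every mixture $\sigma$ satisfies (8).*

*Proof.* Put $v=v(\sigma)$. Let $\tau$ follow $\sigma$ with probability $\xi/(\xi+v)$, and $\pi_{\rm sl}$ otherwise. Then $g^\tau\le(\xi v-v\xi)/(\xi+v)=0$.

Choose a policy with $\pi(a\mid s)\propto\nu^\tau(s,a)$, arbitrary at unvisited states. Then $\mathbb E_{\nu^\tau}[A_f^\pi]=0$, so (9) gives $V_f^\pi=V_f^\tau$ for every $f$. Thus $\pi$ is feasible and $V_r^\tau=V_r^\pi\le V_r^{\pi^*}$. This rearranges to

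$$\xi\,(V_r^\sigma-V_r^{\pi^*})\le v\,(V_r^{\pi^*}-V_r^{\pi_{\rm sl}})\le\frac{2R_{\max}}{1-\gamma}\,v.\qquad\square$$

**Lemma A.3** (Mass recursion). *The excess mass $n_t=\Lambda_t(Y)-\rho_0$ satisfies (7).*

*Proof.* Let $a,b>0$, $z\in\mathbb R$ and $p_s=a+s(b-a)$. Taylor's formula, followed by $(b-a)^2/p_s\ge2z(b-a)-z^2p_s$, gives

$$b\log\frac ba-(b-a)=\int_0^1(1-s)\frac{(b-a)^2}{p_s}\,ds\ \ge\ z(b-a)-\frac{z^2}{6}(2a+b).\tag{10}$$

Integrate (10) against $\phi_u$, first with $(a,b,z)=(\lambda_t,\lambda_{t+1},\alpha g_t)$ and then with $(a,b,z)=(\rho_0,\lambda_{t+1},0)$. Since $|g_t|\le G$ and both masses are at most $\bar\rho$,

$$\begin{aligned}
n_{t+1}-n_t&\le\langle\Lambda_{t+1},\,x_{t+1}-x_t-\alpha g_t\rangle+\alpha\langle\Lambda_t,g_t\rangle+\tfrac12\alpha^2\bar\rho G^2,\\
n_{t+1}&\le\langle\Lambda_{t+1},\,x_{t+1}\rangle.
\end{aligned}$$

Add $\alpha\kappa$ times the second line to the first. By (4), the pairings with $\Lambda_{t+1}$ sum to $-\alpha\zeta_t\Lambda_{t+1}(Y)=-\alpha\bar\rho\zeta_t$. □

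*Proof of Theorem 1.* Write

$$\Delta=V_r^{\pi^*}-V_r^{\bar\pi_T},\qquad v=v(\bar\pi_T),\qquad \bar g=g^{\bar\pi_T}=\frac1T\sum_{t<T}g_t,\qquad \bar\zeta=\frac1T\sum_{t<T}\zeta_t.$$

**Primal updates.** Let $\bar\psi_t=\mathbb E_{\nu^*}\psi_t$. For $f=r$ or $c_y$, Equation (9), Jensen's inequality and Assumption 3 give

$$\big|(1-\gamma)(V_f^{\pi^*}-V_f^{\pi_t})-w_{f,t}^\top\bar\psi_t\big|\le\sqrt{\varepsilon_{\rm bias}}.$$

Also $g_t(y)\le V_{c_y}^{\pi_t}-V_{c_y}^{\pi^*}$, because $\pi^*$ is feasible. Integrate the cost estimates against $\Lambda_t$ and add the reward estimate:

$$V_r^{\pi^*}-V_r^{\pi_t}+\langle\Lambda_t,g_t\rangle\le\frac{w_t^\top\bar\psi_t}{1-\gamma}+\delta.$$

Since $\|w_t\|_2\le W$ and the scores are $\beta$-Lipschitz,

$$\Psi_t-\Psi_{t+1}=\mathbb E_{\nu^*}\log\frac{\pi_{t+1}}{\pi_t}\ge\eta\,w_t^\top\bar\psi_t-\tfrac12\beta\eta^2W^2.$$

Average the last two displays over $t<T$. With $\Psi_T\ge0$ and $\eta=T^{-1/2}$, they yield

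$$\Delta+\frac1T\sum_{t<T}\langle\Lambda_t,g_t\rangle\le\frac{C_\theta}{\sqrt T}+\delta.\tag{11}$$

**Dual updates.** For any sequence with $z_0=0$, telescoping gives

$$\mathsf S[z]:=\frac1{\alpha T}\sum_{t<T}\big((1+\alpha\kappa)z_{t+1}-z_t\big)=\frac{z_T}{\sqrt T}+\frac\kappa T\sum_{t=1}^Tz_t.$$

So $\mathsf S[z]$ combines $z_1,\dots,z_T$ with nonnegative weights of total $K:=T^{-1/2}+\kappa$. Both $x_0$ and $n_0$ vanish. Summing (4) gives

$$\mathsf S[x]+\bar\zeta=\bar g\quad\text{on }Y.\tag{12}$$

Summing (7) and using (11) gives

$$\Delta+\mathsf S[n]+\bar\rho\bar\zeta\ \le\ P:=\frac{C_\theta+\bar\rho G^2/2}{\sqrt T}+\delta.\tag{13}$$

Each claim of the theorem now comes from a lower bound on $n_t$.

**Reward gap.** We have $n_t\ge-\rho_0$ and $\bar\zeta\ge0$. Hence (13) gives $\Delta\le P+K\rho_0$, which is (5).

**Constraint violation.** The case $z=0$ of (10), together with $q_Y(h)\le1$, shows that $B_h\ge0$. So (6) holds if $v=0$. Otherwise choose $y$ with $\bar g(y)=v$, and let $\mathbb E_U$ denote the $\phi_u$-average over $U=U_h(y)$. Then

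$$\Lambda_t(Y)\ \ge\ \rho_0\,q_Y(h)\,e^{\mathbb E_Ux_t}\ \ge\ \bar\rho\,\mathbb E_Ux_t-B_h+\rho_0.$$

The first step restricts the integral to $U$ and applies Jensen's inequality. The second is (10) with $z=0$, $b=\bar\rho$ and $a$ equal to the middle expression. Thus $n_t\ge\bar\rho\,\mathbb E_Ux_t-B_h$. By (12) and the Lipschitz bound on $\bar g$,

$$\mathsf S[n]+\bar\rho\bar\zeta\ \ge\ \bar\rho\,\mathbb E_U\bar g-KB_h\ \ge\ \bar\rho\,(v-L_gh)-KB_h.$$

Lemma A.2 gives $\Delta\ge-\rho_*v$. Inserting both bounds in (13), we obtain

$$(\bar\rho-\rho_*)\,v\le P+KB_h+\bar\rho L_gh.$$

The right side is the expression in braces in (6). Since $v^2\le Gv$, this proves (6). □

### A.2 Proof of Proposition 1

We combine (8) with two standard steps from minimax theory: the reduction to finite families, as in Fan [1953], and a nearest-point argument in the style of von Neumann and Morgenstern [1944].

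*Proof of Proposition 1.* Continuity and compactness give the strictly feasible policy a margin $\xi>0$. Lemmas A.1 and A.2 use neither finiteness of $\mathcal S\times\mathcal A$ nor the constants $G$ and $L_g$, so (8) holds with $R_{\max}=\sup|r|$.

Let $\mathcal K$ be the convex set of nonnegative measures on $Y$ of mass at most $\rho_*$. Because $Y$ is a compact metric space, $\mathcal K$ is compact under weak convergence (Prokhorov's theorem). For each mixture $\sigma$, the function

$$F_\sigma(\Lambda)=V_r^\sigma-V_r^{\pi^*}-\langle\Lambda,g^\sigma\rangle$$

is affine and continuous on $\mathcal K$. By (8), it is nonpositive at $\Lambda=0$ or at the point mass of weight $\rho_*$ on a maximizer of $g^\sigma$.

Given policies $\pi^1,\dots,\pi^N$, let $\Lambda$ minimize $\sum_i[F_{\pi^i}]_+^2$ over $\mathcal K$, and put $p_i=[F_{\pi^i}(\Lambda)]_+$. Differentiating along the segment from $\Lambda$ to any $\Gamma\in\mathcal K$ gives

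$$\sum_ip_iF_{\pi^i}(\Gamma)\ge\sum_ip_i^2.$$

If $p\ne0$, the mixture $\sigma$ with weights proportional to $p$ would have $F_\sigma>0$ throughout $\mathcal K$, which we have excluded. Hence $p=0$.

The closed sets $\{F_\pi\le0\}$ therefore have the finite intersection property, so they share a point $\Lambda^*\in\mathcal K$. Feasibility of $\pi^*$ gives $F_{\pi^*}(\Lambda^*)=-\langle\Lambda^*,g^{\pi^*}\rangle\ge0$. This quantity is thus zero, and both assertions follow. □
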